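\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}\newcommand{\Prob}{\mathbb P}\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}\newcommand{\tp}{^{\top}}\newcommand{\tO}{\widetilde O}
\newcommand{\cI}{\mathcal I}\newcommand{\cJ}{\mathcal J}\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}\newcommand{\cG}{\mathcal G}\newcommand{\cX}{\mathcal X}
\newcommand{\cK}{\mathcal K}\newcommand{\cA}{\mathcal A}\newcommand{\cM}{\mathcal M}
\newcommand{\cB}{\mathcal B}\newcommand{\sP}{\mathsf P}
\newcommand{\bA}{\mathbf A}\newcommand{\bZ}{\mathbf Z}\newcommand{\bC}{\mathbf C}
\newcommand{\bb}{\mathbf b}\newcommand{\bO}{\bm\Omega}\newcommand{\bI}{\mathbf I}
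\DeclareMathOperator{\Sk}{Sk}\DeclareMathOperator{\diag}{diag}\DeclareMathOperator{\tr}{tr}

\title{Efficient Weak-form Instrumental-Variable Estimation\\ for Degenerate SDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ruzayqat, Bortz and Duki\'c showed that weak-form instrumental variables estimate the drift of an ergodic stochastic differential equation (SDE), from $N$ noisy observations at spacing $\Delta$, at the rate $\sqrt T$, where $T=N\Delta$. Their theorem needs Brownian forcing in every equation, Gaussian measurement errors, and $T\Delta^2\to0$. We remove the first two conditions and relax the third to $T=O(\Delta^{-\rho})$ with $\rho<3$. The coefficients of the unforced equations are then estimated at the faster rate $\sqrt N$. Their limiting covariance is the inverse of a matrix that is nonlocal in time, the long-run value of a linear-quadratic control problem posed along the trajectory. For additive forcing and Gaussian errors we prove local asymptotic normality with this information matrix, so both rates and the whole covariance are optimal among all estimators. The estimator uses only local averages and linear solves. The results cover the underdamped Langevin equation and the hypoelliptic FitzHugh--Nagumo model.
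\end{abstract}

\section{Introduction}

Weak-form regression recovers the coefficients of a differential equation from integrals of the data against test functions, so that a noisy record never has to be differentiated~\cite{BCA,MB,WENDy}. Ruzayqat, Bortz and Duki\'c~\cite{RBD} recently carried the method over to SDEs. They observed that the stochastic integral in the weak form is correlated with the regressors, and they built instruments from earlier, disjoint windows. Their main result \cite[Theorems 1 and 2]{RBD} is that the resulting estimator, \textsc{waives}, is consistent and asymptotically normal at the rate $\sqrt T$. It assumes a nondegenerate diffusion matrix, Gaussian errors, drift terms that can be deconvolved exactly, and $T\Delta^2\to0$. The covariance is optimal only among estimators that use the same moment conditions. Their Langevin example, in which the position receives no forcing, lies outside the theorem \cite[Remark 5]{RBD}.

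Related theory treats measurement error and degeneracy separately. For nondegenerate diffusions observed with error, Favetto~\cite{Fav} and Nakakita and Uchida~\cite{NU} use contrasts built on local means. The drift estimator of~\cite{NU} is efficient, under a sampling condition that is at best $T\Delta^{1/2}\to0$. For degenerate diffusions observed without error, see \cite{DS,GY,IBG,FO} and, for relaxed sampling conditions, \cite{QLA}. There the coefficients of the unforced equations can be estimated at the rate $\sqrt{N/\Delta}$~\cite{GY}. That rate comes from fluctuations of size $\Delta^{3/2}$ in single increments, which any fixed measurement error hides. To our knowledge, no efficiency theory exists for these coefficients when errors are present.

In this work we supply that theory. Theorem~\ref{thm:clt} gives a weak-form estimator that is asymptotically normal at the rate $\sqrt N$ in the unforced equations and $\sqrt T$ in the forced ones. It allows general smooth drift terms and errors of unknown law. Theorem~\ref{thm:lan} gives the matching lower bound. The rate $\sqrt N$ is easy to guess, because an unforced equation is an ODE. The difficulty lies in the constant and in the bias. The best instrument depends on the past \emph{and the future} of the trajectory, so the martingale argument for exogeneity is lost, while the bias has to be smaller than $N^{-1/2}$.

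Several ingredients are borrowed. Disjoint-window instruments, which we keep for the forced equations, come from~\cite{RBD}. Weighting by the linearized covariance of weak-form residuals is the idea of WENDy~\cite{WENDy}; see also~\cite{BCA}. Instruments from even and odd subsamples were used for deterministic systems by Kuang and Lin~\cite{KL}. We combine pre-averaging~\cite{JLMPV} with the generalized jackknife~\cite{SGO}. Linear-quadratic control has served as an estimation device for hypoelliptic SDEs in~\cite{CS}. The lower bound uses integration by parts on Wiener space, following Gobet~\cite{Gob}, and a conditioning argument of Le Cam and Yang~\cite{LY}.

\section{The weak form for degenerate SDEs}

\subsection{Model}
Split the state as $X=(U,V)\in\R^r\times\R^{d-r}$, with $0\le r<d$, and consider
\begin{align}
\text{State:}\quad&\dd U_t=G(X_t)\alpha\dd t,\qquad \dd V_t=H(X_t)\beta\dd t+\sigma(X_t)\dd W_t,\label{eq:state}\\
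\text{Obs.:}\quad&Y_n=X_{t_n}+\eta_n,\qquad t_n=n\Delta,\quad 0\le n\le N.\notag
\end{align}
The columns of $G$ and $H$ are known drift terms, $\theta=(\alpha,\beta)$ is unknown, and $W$ is a Brownian motion in $\R^{d-r}$ independent of $X_0$. The theorem of~\cite{RBD} concerns $r=0$, where $\alpha$ is absent. We abbreviate \eqref{eq:state} as $\dd X=f_\theta(X)\dd t+S(X)\dd W$, and put $\Pi(u,v)=u$, $J_\alpha=\partial_x(G\alpha)$ and $\mathsf a=\sigma\sigma\tp$. All limits are taken along a sequence with
\begin{equation}\label{eq:rate}
T\to\infty,\qquad \Delta\to0,\qquad T=O(\Delta^{-\rho})\quad\text{for a given }\rho\in[2,3).
\end{equation}
A function is called \emph{smooth} if it is $C^\infty$ and it and each of its derivatives grow at most polynomially.

\begin{description}
\item[(A1)] $G,H,\sigma$ are smooth, and $\sup_t\E|X_t|^q<\infty$ for every $q$. The law of $X_t$ converges in total variation to an invariant law $\pi$, and the stationary process, with law $\Prob_\pi$, is mixing (no rate is needed). The matrices $\pi(G\tp G)$ and $\pi(H\tp H)$ are nonsingular. The errors are i.i.d.\ and independent of $(X_0,W)$, with mean zero, covariance $R\succ0$, and all moments finite.
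\item[(A2)] One of the following holds.
(a) $\partial f_\theta$ and $\partial\sigma$ are bounded.
(b) $\sigma$ is constant, no solution of \eqref{eq:state} explodes when $W$ is replaced by a continuous path, and $\sup_t\E\exp(\lambda(X_t)^{1+c})<\infty$ for some $c>0$ and some continuous $\lambda\ge0$ with $y\tp\partial f_\theta(x)y\le\lambda(x)|y|^2$.
\end{description}

\subsection{Forced and unforced equations}
For a compactly supported $C^1$ test function $\phi$, integration by parts gives
\begin{equation}\label{eq:weak}
-\!\int\!\phi'U\dd t=\Big(\int\!\phi\, G(X)\dd t\Big)\alpha,\qquad
-\!\int\!\phi'V\dd t=\Big(\int\!\phi\, H(X)\dd t\Big)\beta+\int\!\phi\,\sigma(X)\dd W.
\end{equation}
In the second identity the stochastic integral dominates the measurement error. The first identity is exact, so its residual comes from measurement error and quadrature alone.

\section{The information in the unforced equations}

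On a bounded open interval $I$, use the inner product $\langle\xi,\xi'\rangle=\int_I\xi\tp R^{-1}\xi'\dd t$, with norm $\|\cdot\|$. For a vector test function $\psi\in C_c^1(I;\R^r)$ put
\[
\xi_\psi=-R\big(\Pi\tp\dot\psi+J_\alpha(X)\tp\psi\big).
\]
To first order, the measurement errors give the unforced equation tested against $\psi$ a residual of variance $\Delta\|\xi_\psi\|^2$. Changing $\alpha$ by $\zeta$ changes that equation by $\int\psi\tp G\zeta$. The following quantity is the best ratio of squared signal to variance, up to the factor $\Delta$.

\begin{definition}
For a direction $\zeta$, let
\[
\cE_I(\zeta)=\sup_{\psi\in C_c^1(I;\R^r)}\Big\{2\int_I\psi\tp G(X_t)\zeta\dd t-\|\xi_\psi\|^2\Big\}.
\]
A \emph{deformation} is a function $\xi=(u,v)\in L^2(I;\R^d)$ that satisfies $\dot u=J_\alpha(X_t)\xi+G(X_t)\zeta$ in the sense of distributions.
\end{definition}

A deformation is a first-order change of the path that makes the unforced equations hold after $\alpha$ is moved in the direction $\zeta$. The component $v$ acts as a control.

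\begin{proposition}\label{prop:info}
Assume (A1).
\begin{enumerate}
\item[(i)] Every deformation satisfies $\langle\xi_\psi,\xi\rangle=\int_I\psi\tp G\zeta\dd t$, and $\cE_I(\zeta)$ is the minimum of $\|\xi\|^2$ over deformations.
\item[(ii)] As the integer $\ell$ grows, $\ell^{-1}\E_\pi\cE_{(0,\ell)}(\zeta)$ converges to its supremum. If the limit is finite for all $\zeta$, there is a positive definite matrix $\cI$ such that
\begin{equation}\label{eq:info}
\zeta\tp\cI\zeta=\lim_{\ell\to\infty}\ell^{-1}\E_\pi\cE_{(0,\ell)}(\zeta)=\lim_{\ell\to\infty}\ell^{-1}\cE_{(0,\ell)}(\zeta)\qquad\Prob_\pi\text{-a.s.}
\end{equation}
We then say that $\cI$ is finite.
\item[(iii)] $\cI$ is finite if $B=\partial_v(G\alpha)$ satisfies
\begin{equation}\label{eq:B}
B(x)B(x)\tp\succeq c\,\mathrm{Id}\qquad\text{for all $x$ and some $c>0$.}
\end{equation}
\end{enumerate}
\end{proposition}

All proofs are in Appendix~\ref{app}.

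\section{Instrumental variables from interleaved records}

\subsection{Observable quantities}
Set
\[
\gamma=\tfrac{3-\rho}{8},\quad k=\lceil\Delta^{-\gamma}\rceil,\quad M=\lceil2/\gamma\rceil,\quad m=\lceil\log T\rceil,\quad L=\lceil\log\log T\rceil,\quad T_0=\lceil\sqrt T\,\rceil.
\]
Evaluating a nonlinear term at a single observation would add variance through higher powers of the error. We therefore average first, without mixing even and odd indices, and then extrapolate. For a smooth function $g$ define
\begin{equation}\label{eq:ghat}
\bar Y_n^{k,\iota}=\frac1k\sum_{i=1}^kY_{n+2\iota i},\qquad
\hat g_n=\sum_{l=1}^M\varpi_l\big[2g(\bar Y_n^{lk,1})-g(\bar Y_n^{lk,2})\big],\qquad
\varpi_l=\prod_{\substack{1\le l'\le M\\ l'\ne l}}\frac{l}{l-l'}.
\end{equation}
By Lagrange interpolation, $\sum_l\varpi_l=1$ and $\sum_l\varpi_ll^{-j}=0$ for $0<j<M$. These weights cancel the leading biases due to the averaged errors. The two strides $\iota=1,2$ cancel the leading bias due to averaging the path. Each parity $e\in\{0,1\}$ gives its own approximation of $\int\phi\,g(X)\dd t$,
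\[
[\phi,g]_e=2\Delta\sum_{n\equiv e\ (\mathrm{mod}\ 2)}\phi(t_n)\,\hat g_n.
\]

Let $\varphi$ be the sixfold convolution of $\mathbf 1_{[0,1]}$, and let $\phi_j(t)=\varphi(mt-j)$ for $j\in\mathbb Z$. These B-splines are $C^4$ and sum to one. Write $\cB(I)$ for the set of $j$ such that the support of $\phi_j$ lies in the open interval $I$. For the unforced equations define
\[
\mathsf b_j^e=-[\phi_j',u]_e,\qquad A_j^e=[\phi_j,G]_e,\qquad \mathsf C_j(t,x,\alpha)=\phi_j'(t)\Pi+\phi_j(t)J_\alpha(x),
\]
where $u$, and $v$ below, denote the coordinate maps.

\subsection{The instruments}
The initial segment supplies two pilot estimates. Let $\tilde\alpha$ be the least-squares solution of $\mathsf b^0_j=A_j^0\alpha$ over $j\in\cB((0,T_0))$. Let $\hat R=(2N_0)^{-1}\sum_{n=1}^{N_0}(Y_n-Y_{n-1})(Y_n-Y_{n-1})\tp$ with $N_0=\lfloor T_0/\Delta\rfloor$.

Cut the rest of the record into windows $I_i=(T_0+(i-1)L,\,T_0+iL)$, $1\le i\le\lfloor(T-T_0)/L\rfloor$. Stack $\mathsf b^e_j,A^e_j,\mathsf C_j$ over $j\in\cB(I_i)$ into $\bb_i^e,\bA_i^e,\bC_i$.

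\begin{definition}
The instrument from parity $e$ on window $I_i$ is
\begin{equation}\label{eq:Z}
\bZ_i^e=(\bO_i^e+m^{-2}\mathrm{Id})^{-1}\bA_i^e,\qquad
\bO_i^e=2\Delta\sum_{n\equiv e}\bC_i(t_n,\bar Y_n^{k,1},\tilde\alpha)\,\hat R\,\bC_i(t_n,\bar Y_n^{k,1},\tilde\alpha)\tp.
\end{equation}
Each parity instruments the other:
\begin{equation}\label{eq:alpha}
\hat\alpha=\Big(\sum_{i,e}(\bZ_i^{1-e})\tp\bA_i^e\Big)^{-1}\sum_{i,e}(\bZ_i^{1-e})\tp\bb_i^e.
\end{equation}
\end{definition}

For the forced equations the instrument precedes its target, as in~\cite{RBD}. Choose a smooth matrix function $\Psi$ of the same shape as $H$, with $\mathbf Q=\pi(\Psi\tp H)$ nonsingular, for example $\Psi=H$. Put $\mathsf c_j=-[\phi_j',v]_0$ and $Z_j=m[\phi_{j-7},\Psi]_0$. With sums over $j\in\cB((1,\lfloor T\rfloor))$, define
\begin{equation}\label{eq:beta}
\hat\beta=\Big(\sum_jZ_j\tp[\phi_j,H]_0\Big)^{-1}\sum_jZ_j\tp\mathsf c_j,\qquad
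\hat{\mathsf a}=\frac1{T\int\varphi^2}\sum_j\mathsf c_j\mathsf c_j\tp.
\end{equation}
An estimator is set to zero if a matrix to be inverted is singular.

\subsection{Consistency and asymptotic normality}

\begin{theorem}\label{thm:clt}
Assume \eqref{eq:rate} and (A1). If $r\ge1$, assume also (A2) and that $\cI$ is finite. Then
\[
\hat u:=\begin{pmatrix}\sqrt N\,(\hat\alpha-\alpha)\\ \sqrt T\,(\hat\beta-\beta)\end{pmatrix}
\xrightarrow{\,d\,}\mathcal N\Big(0,\ \diag\big(\cI^{-1},\ \mathbf Q^{-1}\pi(\Psi\tp\mathsf a\Psi)\mathbf Q^{-\top}\big)\Big).
\]
If $\sigma$ is constant and invertible, the same holds for the data-driven choice $\Psi=\hat{\mathsf a}^{-1}H$. The second block is then $\cJ^{-1}$, where $\cJ=\pi(H\tp\mathsf a^{-1}H)$.
\end{theorem}

\begin{remark}
The matrix $\cJ$ is the information about $\beta$ in a continuous record with no measurement error. For $r=0$ the theorem weakens the conditions of~\cite{RBD} on the sampling, the error law, the drift terms and the mixing rate. In return it asks for a smooth $\sigma$ and for moments of every order.
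\end{remark}

\section{Efficiency}

For a continuous path $x$ and a parameter $\theta'$, let $\sP_{s,t}$ be the propagator of $\dot\xi=\partial f_{\theta'}(x_t)\xi$ from time $s$ to time $t$. For constant $\sigma$, let $\cM(x,\theta')=\int_0^1\sP_{s,1}SS\tp\sP_{s,1}\tp\dd s$ be the controllability Gramian.

\begin{description}
\item[(A3)] The errors are Gaussian, $\sigma$ is constant and invertible, and the law of $X_0$ does not depend on the parameter. The moment bounds in (A1), and condition (A2)(b) with a single function $\lambda$, hold uniformly over a closed ball $\Theta$ centered at $\theta$.
\item[(A4)] $\mu(x)=\sup_{\theta'\in\Theta}|\cM(x,\theta')^{-1}|$ is finite for every continuous $x$, and $\sup_{i\in\mathbb N,\,\theta'\in\Theta}\E_{\theta'}\mu(X_{i+\cdot})^q<\infty$ for every $q$.
\end{description}
Condition (A4) says that the forcing reaches every coordinate, possibly through several equations.

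\begin{proposition}\label{prop:gram}
Assume (A1) and (A3). If \eqref{eq:B} holds uniformly on $\Theta$, then (A4) holds. If (A4) holds, then $\cI$ is finite.
\end{proposition}

\begin{theorem}\label{thm:lan}
Assume \eqref{eq:rate}, (A1), (A3) and (A4), and take $\Psi=\hat{\mathsf a}^{-1}H$. Let $\Prob^Y_{\theta'}$ be the law of $(Y_0,\dots,Y_N)$ under $\theta'$, and let $\bI=\diag(\cI,\cJ)$. For fixed $\tau=(\zeta,\omega)$ put $\theta_\tau=(\alpha+\zeta/\sqrt N,\ \beta+\omega/\sqrt T)$. Then, under $\theta$,
\begin{equation}\label{eq:lan}
\log\frac{\mathrm d\Prob^Y_{\theta_\tau}}{\mathrm d\Prob^Y_\theta}=\tau\tp\bI\,\hat u-\tfrac12\tau\tp\bI\,\tau+o_{\Prob}(1),\qquad \hat u\xrightarrow{\,d\,}\mathcal N(0,\bI^{-1}).
\end{equation}
Consequently $(\hat\alpha,\hat\beta)$ is regular: its error, centered at $\theta_\tau$ and scaled by $(\sqrt N,\sqrt T)$, has the limit law $\mathcal N(0,\bI^{-1})$ under every $\theta_\tau$. The limit law of any regular estimator is the convolution of $\mathcal N(0,\bI^{-1})$ with a probability measure. For the scaled error $\tilde u_\tau$ of an arbitrary estimator and any bowl-shaped loss $\mathsf w$,
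\[
\sup_{F\text{ finite}}\ \liminf\ \max_{\tau\in F}\E_{\theta_\tau}\mathsf w(\tilde u_\tau)\ \ge\ \int\mathsf w\dd\mathcal N(0,\bI^{-1}).
\]
The estimator $(\hat\alpha,\hat\beta)$ attains equality when $\mathsf w$ is bounded and continuous.
\end{theorem}

The lower bound applies to estimators that know $R$ and $\sigma$. The estimator attaining it knows neither.

\section{The algorithm}
\begin{enumerate}
\item Form the local means in \eqref{eq:ghat} by running sums, and from them the weak-form sums of both parities.
\item Compute $\tilde\alpha$ and $\hat R$ on $[0,T_0]$.
\item Solve the banded systems \eqref{eq:Z}, and compute $\hat\alpha$ from \eqref{eq:alpha}.
\item Compute $\hat{\mathsf a}$ and $\hat\beta$ from \eqref{eq:beta}.
\end{enumerate}

\section{Example systems}
Both systems start from a fixed point and have constant $\sigma>0$. We write $\mathcal L$ for the generator.

\subsection{Underdamped Langevin}
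Let $\dd q=\alpha p\dd t$ and $\dd p=(\beta_1q-\beta_2q^3-\beta_3p)\dd t+\sigma\dd W$, with $\alpha,\beta_2,\beta_3>0$. The process is geometrically ergodic~\cite{MSH}. Put $\mathcal V=\frac\alpha2p^2+\frac{\beta_2}4q^4-\frac{\beta_1}2q^2+\epsilon qp$. For small $\epsilon,b>0$, direct computation gives $\mathcal Le^{b\mathcal V}\le C-e^{b\mathcal V}$, locally uniformly in $\theta$. This yields the moment bounds, with $\lambda=C(1+q^2)$. For any continuous $W$, the energy of $(q,p-\sigma W)$ obeys a linear differential inequality, which excludes explosion. Finally $B=\alpha$, so both theorems apply.

The information is explicit when $R=\diag(R_q,R_p)$. Put $\varkappa=\alpha\sqrt{R_p/R_q}$. The stationary process $\psi_t=(2\varkappa R_q)^{-1}\int_\R e^{-\varkappa|t-s|}p_s\dd s$ solves $-R_q\ddot\psi+R_p\alpha^2\psi=p$. Hence $\xi_\psi$ is a deformation for $\zeta=1$, and its mean energy per unit time is $\E_\pi[\psi_0p_0]$. This bounds $\cI$ from above. Cutting $\psi$ off near the ends of $(0,\ell)$ and using it as a test function gives the same bound from below. Thus
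\begin{equation}\label{eq:langevin}
\cI=\frac1{\alpha\sqrt{R_qR_p}}\int_0^\infty e^{-\varkappa t}\,\E_\pi[p_0p_t]\dd t.
\end{equation}
The optimal test function weights the past and the future equally.

The benchmark of~\cite{RBD} has $\alpha=\beta_1=\beta_2=\sigma=1$, $\beta_3=\frac12$, $R_q=R_p=10^{-3}$ and $N=2\times10^4$. The integral in \eqref{eq:langevin} is then $\pi(pg)$ with $g=(1-\mathcal L)^{-1}p$. Since $\pi(g^2)\le\pi(pg)$ and $1=\pi(p^2)=\pi\big(g\,(1-\mathcal L^*)p\big)$, Cauchy--Schwarz gives
\[
1/\pi(pg)\le\pi\big(((1-\mathcal L^*)p)^2\big)=\tfrac94+3\pi(q^2)-1<6.2.
\]
The last step uses $\pi(q^4)-\pi(q^2)=1$, which forces $\pi(q^2)<1.62$. The asymptotic standard deviation $(N\cI)^{-1/2}$ is therefore below $6\times10^{-4}$. For comparison, \cite{RBD} reports a Monte Carlo standard deviation of $0.028$ at its default window and $0.012$ at a longer one. Our figure is a limiting value and does not come from a simulation.

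\subsection{Hypoelliptic FitzHugh--Nagumo}
Let $\dd U=(\alpha_1U-\alpha_2U^3-\alpha_3V+\alpha_4)\dd t$ and $\dd V=(\beta_1U-\beta_2V+\beta_3)\dd t+\sigma\dd W$, with $\alpha_1,\alpha_2,\alpha_3,\beta_1,\beta_2>0$. Ergodicity and mixing are proved in~\cite{LS}. The drift is one-sided Lipschitz, so (A2)(b) holds with constant $\lambda$. Powers of $1+U^2+V^2$ are Lyapunov functions, and $B=-\alpha_3$. Both theorems apply, and all four coefficients of the voltage equation are estimated efficiently at the rate $\sqrt N$.

\section{Discussion}
The two kinds of equation call for different instruments. In a forced equation the main error is Brownian, and the instrument has to precede it. In an unforced equation the main error comes from the measurements. The instrument may then use the whole window, provided it is computed from other observations.

Some questions remain open. The lower bound is proved only for additive forcing and Gaussian errors. We do not claim that the exponent $3$ in \eqref{eq:rate} is optimal. The tuning sequences were chosen for the proofs, the extrapolation weights are large, and we have not studied finite-sample performance.

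\appendix
\section{Proofs}\label{app}

\subsection{Notation and tools}
Let $\cX=\sigma(X_0,W)$, $\cF_t=\sigma(X_0,W_s,\eta_n:s,t_n\le t)$ and $\cG_t=\cF_t\vee\sigma(\eta_n:n\ge0)$. The longest local mean has span $h=4Mk\Delta$. By \eqref{eq:rate},
\begin{equation}\label{eq:scales}
h=O(\Delta^{7/8}),\qquad h=O(k^{-1}),\qquad k^{-M}\le h^2,\qquad \sqrt N\,h^2=O(\Delta^{2\gamma}),
\end{equation}
and $2h<1/m$ eventually.

We write $F=\tO(a)$ if $\|F\|_{L^q}\le C_{q,\nu}\Delta^{-\nu}a$ for all $q<\infty$ and $\nu>0$, uniformly in all time and window indices. Such bounds multiply, by H\"older's inequality. Since $\log T=O(\log(1/\Delta))$, powers of $m$ and the quantities $\exp(CL^C)$ are $\tO(1)$. Under (A2)(b) we have $|\sP_{s,t}|\le\exp\int_s^t\lambda(X)$. Jensen's inequality and $qL\lambda\le\lambda^{1+c}+(qL)^{1+1/c}$ then give
\begin{equation}\label{eq:prop}
\sP_{s,t}=\tO(1)\qquad\text{for }0\le t-s\le L.
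\end{equation}

Averages of a finite, $\Prob_\pi$-integrable functional over consecutive blocks of fixed length converge to its stationary mean. Under $\Prob_\pi$ this is Birkhoff's theorem. It extends to the actual initial law, because discarding $i$ blocks does not affect the limit, and the law of the remaining path tends to $\Prob_\pi$ in total variation as $i\to\infty$.

Let $D$ be the Malliavin derivative, $D_wF=\int D_tF\,w_t\dd t$, and let $\Sk$ be the Skorokhod integral. We use three known facts.
\begin{description}
\item[(M1)] \cite[\S1.3]{Nua} For $F\in\mathbb D^{1,2}$ and $w$ in the domain of $\Sk$, $\E[F\Sk(w)]=\E[D_wF]$. The domain contains the adapted square-integrable processes, on which $\Sk$ is the It\^o integral. It also contains $\mathbb D^{1,2}(L^2)$, on which $\E\Sk(w)^2=\E\|w\|_{L^2}^2+\E\iint\tr(D_sw_t\,D_tw_s)\dd s\dd t$.
\item[(M2)] \cite{Sug} A Fr\'echet $C^1$ map from Wiener space to a separable Hilbert space belongs to $\mathbb D^{1,q}$ if it and its derivative have finite $q$th moments. Here the Hilbert--Schmidt norm of $DF$ is at most a constant times the Fr\'echet operator norm, because a bounded linear map $\mathcal T$ has squared Hilbert--Schmidt norm $\E|\mathcal TW|^2$ on the Cameron--Martin space.
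\item[(M3)] \cite[Theorem 2.2.1]{Nua} If the coefficients of an SDE are $C^1$ with bounded derivatives, its solution lies in every $\mathbb D^{1,q}$, and for $t\ge s$, $D_sX_t$ solves the linearized equation started from $S(X_s)$.
\end{description}

\subsection{The information matrix}

\begin{proof}[Proof of Proposition~\ref{prop:info}]
(i) The identity $\langle\xi_\psi,\xi\rangle=\int\psi\tp G\zeta$ for all $\psi$ restates the distributional equation. Deformations exist: take $v=0$ and solve a linear ODE. They therefore form a coset of $\mathcal S^\perp$, where $\mathcal S$ is the closure of $\{\xi_\psi\}$. The element $\xi^\circ$ of least norm lies in $\mathcal S$ and is linear in $\zeta$. Thus $\cE_I=\sup_\psi\{2\langle\xi_\psi,\xi^\circ\rangle-\|\xi_\psi\|^2\}=\|\xi^\circ\|^2$.

(ii) The supremum can be taken over a countable family, so $\cE_I$ is measurable. Test functions on disjoint intervals can be added, so $\cE_I$ is superadditive in $I$. Fekete's lemma gives the limit of the means, and Kingman's ergodic theorem~\cite{Kin} gives the almost sure limit. A finite limit of quadratic forms is a quadratic form. If $\zeta\ne0$, then with positive probability $G(X_t)\zeta$ does not vanish identically on $(0,1)$. On that event a small multiple of a suitable $\psi$ shows $\cE_{(0,1)}>0$. Hence $\zeta\tp\cI\zeta\ge\E_\pi\cE_{(0,1)}>0$.

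(iii) The pair $u=0$, $v=-B\tp(BB\tp)^{-1}G\zeta$ is a deformation with finite mean energy per unit time.
\end{proof}

Let $\bA_i$ stack the exact integrals $\int\phi_jG(X)\dd t$ over $j\in\cB(I_i)$. Write $\bC_i(t)=\bC_i(t,X_t,\alpha)$, and put
\[
\bO_i=\int\bC_i(t)R\,\bC_i(t)\tp\dd t,\qquad\bZ_i=(\bO_i+m^{-2}\mathrm{Id})^{-1}\bA_i.
\]
For a coefficient vector $z$ and $\psi_z=\sum_j\phi_jz_j$ we have
\begin{equation}\label{eq:galerkin}
\xi_{\psi_z}=-R\,\bC_i\tp z,\qquad z\tp\bO_iz=\|\xi_{\psi_z}\|^2,\qquad z\tp\bA_i\zeta=\int\psi_z\tp G\zeta\dd t.
\end{equation}

\begin{lemma}[Relevance]\label{lem:rel}
If $\cI$ is finite, then $T^{-1}\sum_i\bZ_i\tp\bA_i$ and $T^{-1}\sum_i\bZ_i\tp\bO_i\bZ_i$ both converge in probability to $\cI$.
\end{lemma}

\begin{proof}
Only the path after time $T_0\to\infty$ is involved, so we may assume stationarity. Both matrices are symmetric. Let $a_T$ and $b_T$ be their quadratic forms at $\zeta$, so that $a_T-b_T=T^{-1}m^{-2}\sum_i|\bZ_i\zeta|^2\ge0$. Let $\psi^*$ be the test function equal to $\psi_{\bZ_i\zeta}$ on each $I_i$ and zero elsewhere. By \eqref{eq:galerkin} and \eqref{eq:info},
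\begin{equation}\label{eq:squeeze}
a_T\le2a_T-b_T\le T^{-1}\cE_{(T_0,\lceil T\rceil)}(\zeta)=\zeta\tp\cI\zeta+o_\Prob(1).
\end{equation}

For the lower bound, let $\cE^m_I$ be the maximum of $2\int\psi_z\tp G\zeta-\|\xi_{\psi_z}\|^2-m^{-2}|z|^2$ over vectors $z$ indexed by $\cB(I)$. It is nonnegative, superadditive and at most $\cE_I$, and $Ta_T=\sum_i\cE^m_{I_i}$.

We claim that $\cE_I^m\to\cE_I$ on every path as $m\to\infty$. Given $\psi\in C^1_c(I)$, take $z_j=\psi(j/m)$. Then $\psi_z$ is the piecewise linear interpolant of $\psi$ convolved with a probability density on $[1/m,5/m]$. So $\psi_z\to\psi$ in $C^1$, while $m^{-2}|z|^2=O(1/m)$. This proves the claim.

Fix integers $\ell$ and $m_0$, and cut $(T_0,T)$ into blocks of length $\ell$. The fraction of blocks not contained in a window tends to zero, so their contribution to an average of an integrable stationary functional vanishes in $L^1$. Superadditivity and the ergodic theorem give
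\[
a_T\ge\ell^{-1}\E_\pi\inf_{m'\ge m_0}\cE^{m'}_{(0,\ell)}-o_\Prob(1).
\]
Let $m_0\to\infty$, by monotone convergence, and then $\ell\to\infty$. With \eqref{eq:squeeze}, both $a_T$ and $2a_T-b_T$ tend to $\zeta\tp\cI\zeta$.
\end{proof}

\subsection{Validity of the interleaved instrument}

\begin{lemma}[Weak-form sums]\label{lem:sum}
Let $g$ be smooth and scalar, and let $\phi$ be $\phi_j$ or $\phi_j'$, with support $[a,b]\subset[h,T-h]$. Then
\begin{equation}\label{eq:expand}
[\phi,g]_e-\int\phi\,g(X_t)\dd t=2\Delta\sum_{n\equiv e}\phi(t_n)\,\partial g(X_{t_n})\eta_n+\mathsf n+\int\kappa_t\tp\dd W_t+\tO(h^2).
\end{equation}
The term $\mathsf n$ is $\tO(\Delta^{1/2}k^{-1/2})$ and is centered given $\cX$. It depends only on the path up to time $b+h$ and on the errors $\eta_n$ with $n\equiv e$ and $t_n\in[a,b+h]$. The process $\kappa$ is adapted to $(X_0,W)$, vanishes outside $[a-h,b+h]$, and satisfies
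\begin{equation}\label{eq:kappa}
\kappa_t=\tO(h),\qquad \bar\kappa_t:=\int_0^t\kappa_s\dd s=\tO(h^2).
\end{equation}
In particular the left side of \eqref{eq:expand} is $\tO(\Delta^{1/2})$.
\end{lemma}

\begin{proof}
We use one summation bound throughout. Suppose $\varrho_n=\tO(c)$ is $\cF_{t_n+h}$-measurable and $\E[\varrho_n|\cF_{t_n}]=\tO(c')$. Then, for sums over a time interval of bounded length,
\begin{equation}\label{eq:S}
\Delta\sum_n\varrho_n=\tO(h^{1/2}c+c').
\end{equation}
Indeed, the centered terms split into $h/\Delta$ residue classes, each a martingale difference sequence of length $O(1/h)$, and Burkholder's inequality applies to each class.

Write $\bar X$ and $\bar\eta$ for the local means of the path and of the errors. For $k'=lk$, let $g_{k'}(x)=\E g(x+\bar\eta^{k',\iota}_0)$. These functions are smooth, with growth bounds independent of $k'$.

\emph{Measurement errors.} Taylor's formula gives $g(\bar Y_n)-g_{k'}(\bar X_n)=\partial g(\bar X_n)\bar\eta_n+\tO(k^{-1})$. Put $\epsilon_n=\phi(t_n)\partial g(X_{t_n})\eta_n$. Within one local mean, $\phi\,\partial g(X)$ varies by $\tO(h^{1/2})$, and the errors are independent given $\cX$. Therefore
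\[
\phi(t_n)\big[g(\bar Y^{k',\iota}_n)-g_{k'}(\bar X^{k',\iota}_n)\big]-\frac1{k'}\sum_{i=1}^{k'}\epsilon_{n+2\iota i}=\tO(k^{-1}+h^{1/2}k^{-1/2})=\tO(k^{-1}),
\]
and this difference is centered given $\cX\vee\cF_{t_n}$. Sum over $n\equiv e$. The local means of $\epsilon$ add up to $\sum_{n\equiv e}\epsilon_n$, and the weights in \eqref{eq:ghat} add up to one. By \eqref{eq:S}, $[\phi,g]_e-\E([\phi,g]_e|\cX)$ equals the first two terms on the right of \eqref{eq:expand}, with $\mathsf n=\tO(h^{1/2}k^{-1})=\tO(\Delta^{1/2}k^{-1/2})$.

\emph{Jackknife.} A cumulant of order $j\ge2$ of $\bar\eta^{k',\iota}$ is $k'^{\,1-j}$ times that of $\eta_0$, and the mean is zero. Each moment of positive order is thus a polynomial in $1/k'$ without constant term. Expand $g(x+\bar\eta)$ to order $2M-1$. The remainder has mean $O(k^{-M}(1+|x|)^C)$, and the weights $\varpi_l$ cancel the powers $1,\dots,M-1$ of $1/k'$. By \eqref{eq:scales},
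\[
\E[\hat g_n|\cX]=g(X_{t_n})+\sum_l\varpi_l\varrho_{n,l}+\tO(h^2),\qquad
\varrho_{n,l}=2g_{lk}(\bar X_n^{lk,1})-g_{lk}(\bar X_n^{lk,2})-g_{lk}(X_{t_n}).
\]

\emph{The two strides.} Call a variable \emph{balanced} if it equals $\int_{t_n}^{t_n+h}(\kappa^n_t)\tp\dd W_t+r_n$, where $\kappa^n_t=\tO(1)$ is adapted, $r_n$ is $\cF_{t_n+h}$-measurable, and both $r_n$ and $\int\kappa_t^n\dd t$ are $\tO(h^{3/2})$ with $\cF_{t_n}$-conditional means $\tO(h^2)$. We show that $\varrho_{n,l}$ is balanced.

For $s>0$ let $c_\iota(s)=k'^{-1}\#\{i\le k':2\iota i\Delta\ge s\}$, and put $X^\iota_t=X_{t_n}+\int_{t_n}^tc_\iota(s-t_n)\dd X_s$. Then $\bar X_n^{k',\iota}=X^\iota_{t_n+h}$. Apply It\^o's formula to $g_{k'}(X_t^\iota)$. It expresses both $r_n$ and $\int\kappa^n_t\dd t$ as sums of terms
\[
\int_{t_n}^{t_n+h}\big[2c_1(t-t_n)^jF(X^1_t,X_t)-c_2(t-t_n)^jF(X_t^2,X_t)\big]\dd t,\qquad j\in\{1,2\},
\]
with $F$ smooth, uniformly in $k'$. Since $c_2(s)=c_1(s/2)$, we have $\int c_2^j=2\int c_1^j$. So we may subtract $F(X_{t_n},X_{t_n})$ from both occurrences of $F$. By It\^o's formula again, the resulting differences are $\tO(h^{1/2})$ with conditional mean $\tO(h)$. This gives the required bounds.

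\emph{Quadrature.} Integration by parts on each $[t_n,t_{n+2}]$ gives
\[
2\Delta\sum_{n\equiv e}\phi(t_n)g(X_{t_n})-\int\phi\,g(X_t)\dd t=2\Delta\sum_{n\equiv e}\int_{t_n}^{t_{n+2}}\frac{t-t_{n+1}}{2\Delta}\dd\big(\phi(t)g(X_t)\big).
\]
The kernel is bounded and has integral zero. The same subtraction shows that each integral on the right is balanced.

\emph{Summation.} Up to $\tO(h^2)$, the difference $\E([\phi,g]_e|\cX)-\int\phi\,g(X)\dd t$ is therefore $2\Delta$ times a sum of balanced variables. By \eqref{eq:S}, $2\Delta\sum r_n=\tO(h^2)$. Put $\kappa=2\Delta\sum\kappa^n$. At each time only $O(h/\Delta)$ terms are nonzero, so $\kappa_t=\tO(h)$. In $\bar\kappa_t$, the terms with $t_n+h\le t$ contribute $\tO(h^2)$ by \eqref{eq:S}. The other $O(h/\Delta)$ nonzero terms contribute $\tO(\Delta h)$ each. This proves \eqref{eq:kappa}.
\end{proof}

The instrument depends on the Brownian path over the whole window, so it is correlated with $\int\kappa\tp\dd W$. Cauchy--Schwarz bounds the covariance only by $\tO(h)$. The next lemma gains a second factor of $h$.

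\begin{lemma}[Approximate exogeneity]\label{lem:exo}
Assume (A2), and let $I=(a,a+L)$. Let $\kappa$ be adapted, supported in $I$, and satisfy \eqref{eq:kappa}. Let $\Phi$ be a smooth function of $(X_{t_n})_{t_n\in I}$ with $\cG_a$-measurable parameters. Suppose $\Phi=\tO(1)$ and $\partial_n\Phi:=\partial\Phi/\partial X_{t_n}=\tO(\Delta)$. Then $\E[\Phi\int\kappa\tp\dd W\,|\,\cG_a]=\tO(h^2)$.
\end{lemma}

\begin{proof}
Condition on $\cG_a$ and differentiate with respect to the increments of $W$ in $I$. In case (a), $X_t$ lies in every $\mathbb D^{1,q}$ by (M3). In case (b), $W\mapsto X$ is Fr\'echet $C^1$ by smooth dependence of ODEs on their data. Its derivative sends $y$ to $Sy_t+\int_a^t\sP_{s,t}\partial f_\theta(X_s)Sy_s\dd s$, whose operator norm has all moments, so (M2) applies. In both cases, (M1) and the chain rule give
\[
\E\Big[\Phi\int\kappa\tp\dd W\,\Big|\,\cG_a\Big]=\E\Big[\sum_{t_n\in I}\partial_n\Phi\ \Xi_{t_n}\,\Big|\,\cG_a\Big],\qquad \Xi_t=D_\kappa X_t.
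\]
It suffices to show $\Xi_t=\tO(h^2)$. Let $S_j$ be the columns of $S$. Because $\kappa$ is adapted,
\[
\dd\Xi=\partial f_\theta(X)\Xi\dd t+\sum_j\partial S_j(X)\Xi\dd W^j+S(X)\kappa\dd t,\qquad\Xi_a=0.
\]
The process $\Upsilon=\Xi-S(X)\bar\kappa$ starts from zero and solves
\[
\dd\Upsilon=\partial f_\theta(X)(\Upsilon+S\bar\kappa)\dd t+\sum_j\partial S_j(X)(\Upsilon+S\bar\kappa)\dd W^j-(\mathrm dS(X))\,\bar\kappa.
\]
Every inhomogeneous coefficient now contains the factor $\bar\kappa$, and so is $\tO(h^2)$. In case (a), It\^o's formula for $|\Upsilon|^q$ and Gronwall's lemma give $\Upsilon_t=\tO(h^2)$, since $e^{C_qL}=\tO(1)$. In case (b), $\Upsilon_t=\int_a^t\sP_{s,t}\partial f_\theta(X_s)S\bar\kappa_s\dd s=\tO(h^2)$ by \eqref{eq:prop}.
\end{proof}

\subsection{Consistency and asymptotic normality}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
\emph{Pilots.} The differences $\eta_n-\eta_{n-1}$ are one-dependent, the path increments are $\tO(\Delta^{1/2})$, and $N_0\ge1/\Delta$. Hence $\hat R-R=\tO(\Delta^{1/2})$. By Lemma~\ref{lem:sum}, $mA_j^0=G(X_t)+O_{L^q}(m^{-1/2})$ for $t\in[j/m,(j+1)/m]$. So $mT_0^{-1}\sum_j(A_j^0)\tp A^0_j\to\pi(G\tp G)$ in probability. Also $\mathsf b_j^0-A_j^0\alpha=\tO(\Delta^{1/2})$, by \eqref{eq:weak} and Lemma~\ref{lem:sum}. Thus $|\tilde\alpha-\alpha|\le\Delta^{1/4}$ with probability tending to one.

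On the complementary event replace $\tilde\alpha$ by $\alpha$. This keeps $\tilde\alpha$ measurable with respect to $\cF_{T_0}$ and affects no limit in probability or in law. Now $\bar Y^{k,1}_n-X_{t_n}=\tO(k^{-1/2})$, all matrices have dimension $\tO(1)$, and the regularized inverses have norm at most $m^2$. Therefore
\begin{equation}\label{eq:Zclose}
\bZ_i=\tO(1),\qquad \bZ_i^e-\bZ_i=\tO(k^{-1/2}),\qquad\bA_i^e-\bA_i=\tO(\Delta^{1/2}).
\end{equation}
In each sum defining $\bA_i^e$ or $\bO_i^e$, a given observation enters $O(k)$ local means, each with weight $O(1/k)$, and the sum carries a factor $2\Delta$. It follows that $\partial_n\bZ_i^e=\tO(\Delta)$.

\emph{Unforced equations.} By \eqref{eq:alpha},
\[
\sqrt N(\hat\alpha-\alpha)=\Big(\frac1{2T}\sum_{i,e}(\bZ_i^{1-e})\tp\bA_i^e\Big)^{-1}\frac1{2\sqrt{T\Delta}}\sum_{i,e}(\bZ_i^{1-e})\tp(\bb_i^e-\bA_i^e\alpha).
\]
The matrix being inverted tends to $\cI$, by \eqref{eq:Zclose} and Lemma~\ref{lem:rel}. By \eqref{eq:weak} and Lemma~\ref{lem:sum},
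\[
\bb_i^e-\bA_i^e\alpha=\bm\epsilon_i^e+\mathbf n_i^e+\int_{I_i}(\bm\kappa_i^e)\tp\dd W+\tO(h^2),\qquad
\bm\epsilon_i^e=-2\Delta\sum_{n\equiv e}\bC_i(t_n)\eta_n=\tO(\Delta^{1/2}).
\]
Fix $e$. There are three remainders to bound.

First consider the variables $(\bZ_i^{1-e}-\bZ_i)\tp\bm\epsilon_i^e+(\bZ_i^{1-e})\tp\mathbf n_i^e$. Condition on $\cX$, on $\cF_{T_0}$, and on the errors of parity $1-e$. The instruments are then fixed, and the variables are independent across $i$ and centered. Each is $\tO(\Delta^{1/2}k^{-1/2})$, so their sum is $\tO(\sqrt{T\Delta}\,k^{-1/2})$.

Next, $(\bZ_i^{1-e})\tp\int_{I_i}(\bm\kappa_i^e)\tp\dd W$ is $\tO(h)$ and is $\cG_{T_0+iL}$-measurable. By Lemma~\ref{lem:exo}, its conditional mean given $\cG_{T_0+(i-1)L}$ is $\tO(h^2)$. The sum over $i$ is therefore $\tO(\sqrt T\,h+Th^2)$.

The terms $\tO(h^2)$ sum to $\tO(Th^2)$. After division by $\sqrt{T\Delta}$, the three remainders together are
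\[
\tO\big(k^{-1/2}+h\Delta^{-1/2}+\sqrt N\,h^2\big),
\]
which tends to zero by \eqref{eq:scales}. The leading term is $-N^{-1/2}\sum_i\sum_{t_n\in I_i}\bZ_i\tp\bC_i(t_n)\eta_n$. Given $\cX$, its summands are independent and centered. Their covariances add up to $T^{-1}\sum_i\bZ_i\tp\bO_i\bZ_i+\tO(\Delta^{1/2})$, which tends to $\cI$, and their fourth moments add up to $\tO(1/N)$. By Lyapunov's theorem, the conditional characteristic function tends in probability to that of $\mathcal N(0,\cI)$. In particular
\begin{equation}\label{eq:linalpha}
\sqrt N(\hat\alpha-\alpha)=-\cI^{-1}N^{-1/2}\sum_i\sum_{t_n\in I_i}\bZ_i\tp\bC_i(t_n)\eta_n+o_\Prob(1).
\end{equation}

\emph{Forced equations.} By \eqref{eq:weak} and Lemma~\ref{lem:sum},
\[
\mathsf c_j-[\phi_j,H]_0\beta=\int\phi_j\,\sigma(X)\dd W+\chi_j+\tO(h^2).
\]
Here $\chi_j=\tO(\Delta^{1/2})$ is $\cF_{(j+6)/m+h}$-measurable and centered given $\cF_{j/m-h}$. The instrument $Z_j$ is $\cF_{j/m-h}$-measurable. Splitting $j$ modulo $7$ into martingale difference sequences gives $\sum_jZ_j\tp\chi_j=\tO(\sqrt{T\Delta})$. Both this and $\tO(Th^2)$ are $o_\Prob(\sqrt T)$.

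The process $\bar\Psi_t=\sum_j\phi_j(t)Z_j$ is adapted and bounded in every $L^q$. Since the splines sum to one, $\bar\Psi_t-\Psi(X_t)=O_{L^q}(m^{-1/2})$ on $[2,T-2]$. The ergodic theorem and the It\^o isometry now give
\begin{equation}\label{eq:linbeta}
\frac1T\sum_jZ_j\tp[\phi_j,H]_0\xrightarrow{\,\Prob\,}\pi(\Psi\tp H),\qquad
\frac1{\sqrt T}\sum_jZ_j\tp(\mathsf c_j-[\phi_j,H]_0\beta)=\frac1{\sqrt T}\int_0^T(\Psi\tp\sigma)(X_t)\dd W_t+o_\Prob(1).
\end{equation}
By the martingale central limit theorem, the normalized integral tends in law to $\mathcal N(0,\pi(\Psi\tp\mathsf a\Psi))$. It is $\cX$-measurable, whereas the conditional limit law found for \eqref{eq:linalpha} is deterministic. The two limits therefore hold jointly and are independent.

\emph{Estimated weight.} For constant $\sigma$ we have $\mathsf c_j=\sigma\int\phi_j\dd W+O_{L^q}(1/m)$. The leading terms are Gaussian and six-dependent, with covariance $\mathsf a\,m^{-1}\int\varphi^2$. Hence $\hat{\mathsf a}\to\mathsf a$ in probability. The relations \eqref{eq:linbeta} are linear in $\Psi$ and hold for $\Psi=EH$ with each elementary matrix $E$. They therefore hold with $\hat{\mathsf a}^{-1}H$ on the left and $\mathsf a^{-1}H$ on the right.
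\end{proof}

\subsection{Efficiency}
Assume (A1) and (A3) from now on. We show that a change of $\alpha$ can be turned into a deformation of the path by a shift of $W$ that is too small to detect.

\begin{proof}[Proof of Proposition~\ref{prop:gram}]
Finiteness of $\cI$ under (A4) is part of Lemma~\ref{lem:pin} below. For the first claim, take $|y|=1$ and put $y_s=(y^u_s,y^v_s)=\sP_{s,1}\tp y$. Then $\dot y_s=-\partial f_{\theta'}(x_s)\tp y_s$ and $y\tp\cM y=\int_0^1|\sigma\tp y^v_s|^2\dd s$. If $y_s^v$ vanishes identically, its equation gives $B\tp y_s^u=0$, contradicting \eqref{eq:B}. So $\cM$ is invertible, and $\mu(x)<\infty$ by compactness of $\Theta$.

Let $\Gamma\ge1$ bound the supremum norm and the $\frac13$-H\"older seminorm of $s\mapsto\partial f_{\theta'}(x_s)$ for all $\theta'\in\Theta$. For $t\le t_*\le1/(2\Gamma)$,
\[
y^v_{1-t}=y^v+tb+O(\Gamma^2t^{4/3}),\qquad |b|\ge c_1|y^u|-\Gamma|y^v|.
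\]
Thus $|y^v|+t_*|b|\ge c_2t_*$, and the $L^2(0,t_*)$ norm of $y^v_{1-t}$ is at least $c_3t_*^{3/2}-C\Gamma^2t_*^{11/6}$. Taking $t_*$ to be a small multiple of $\Gamma^{-6}$ gives $\mu\le C\Gamma^{18}$. By Kolmogorov's criterion, $\Gamma$ has uniformly bounded moments along $X$.
\end{proof}

Assume (A4) as well, and fix $\zeta$, an integer $\ell$, and $\epsilon\in(0,1]$. For $x\in C([0,\ell];\R^d)$ and $\theta'\in\Theta$, let $(\xi,w)(x,\theta')$ minimize $\|\xi\|^2+\epsilon\|w\|_{L^2}^2$ subject to
\begin{equation}\label{eq:pin}
\dot\xi=\partial f_{\theta'}(x_t)\xi+\Pi\tp G(x_t)\zeta+Sw,\qquad\xi_0=\xi_\ell=0.
\end{equation}
Call a quantity \emph{tame} if it is bounded, uniformly in $\theta'$, by a polynomial in $\|x\|_\infty$, $\exp\int_0^\ell\lambda(x)$ and $\mu(x_{\ell-1+\cdot})$. The polynomial may depend on $\zeta,\ell,\epsilon$. Evaluated on a block of $X$, a tame quantity has moments bounded uniformly in the block and in the parameter generating $X$.

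\begin{lemma}\label{lem:pin}
The map $(x,\theta')\mapsto(\xi,w)\in C\times L^2$ is well defined and $C^1$. Its value, its derivative, and $\|\dot\xi\|_{L^2}$ are tame. Moreover $\cI$ is finite, and $v_{\ell,\epsilon}=\ell^{-1}\E_\pi\|\xi(X,\theta)\|^2$ satisfies $\lim_{\ell\to\infty}\lim_{\epsilon\to0}v_{\ell,\epsilon}=\zeta\tp\cI\zeta$.
\end{lemma}

\begin{proof}
Write $\xi=\xi^0+\cK w$, where $\xi_t^0=\int_0^t\sP_{s,t}\Pi\tp G\zeta\dd s$ and $(\cK w)_t=\int_0^t\sP_{s,t}Sw_s\dd s$. Put $\cK_\ell w=(\cK w)_\ell$ and $\cA=\epsilon\,\mathrm{Id}+\cK^*\cK$, with the adjoint taken for $\langle\cdot,\cdot\rangle$. The Lagrange conditions give
\[
w=-\cA^{-1}(\cK^*\xi^0+\cK_\ell^*y),\qquad y=(\cK_\ell\cA^{-1}\cK_\ell^*)^{-1}(\xi_\ell^0-\cK_\ell\cA^{-1}\cK^*\xi^0).
\]
Here $|\cA^{-1}|\le1/\epsilon$ and $\cK_\ell\cA^{-1}\cK_\ell^*\succeq|\cA|^{-1}\cM(x_{\ell-1+\cdot},\theta')$. By variation of constants, $\sP$ is $C^1$ in $(x,\theta')$ with tame value and derivative. Products and the two inverses preserve this property, and \eqref{eq:pin} bounds $\dot\xi$. This proves the first two assertions.

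Now work under $\Prob_\pi$, where the moment bounds persist by convergence in total variation. Since $\sigma$ is invertible, the solutions $\xi$ of \eqref{eq:pin} at $\theta'=\theta$ are exactly the deformations in $H^1_0(0,\ell)$. Let $\cE^0$ be the infimum of their squared norms, and let $\cE=\cE_{(0,\ell)}\le\cE^0$. As $\epsilon\to0$, $\|\xi(X,\theta)\|^2\to\cE^0$, dominated by the optimal cost at $\epsilon=1$. So $v_{\ell,\epsilon}\to\ell^{-1}\E_\pi\cE^0$. It remains to compare $\cE^0$ with $\cE$.

Given $g\in L^2((i,i+1);\R^r)$, take the control
\[
w_s=-S\tp\sP_{s,i+1}\tp\,\cM(X_{i+\cdot},\theta)^{-1}\int_i^{i+1}\sP_{t,i+1}\Pi\tp g_t\dd t.
\]
The solution of $\dot\xi=\partial f_\theta\xi+\Pi\tp g+Sw$ with $\xi_i=0$ has $\xi_{i+1}=0$ and $\Pi\dot\xi=J_\alpha\xi+g$. Its norm is at most $\Gamma_i\|g\|_{L^2}$, for a stationary sequence $\Gamma_i$ with all moments finite. Taking $g=G\zeta$ on every unit interval shows that $\|\cE^0\|_{L^q}=O(\ell)$ for every $q$. In particular $\cI$ is finite.

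On each path choose a deformation $\xi=(u,v)\in H^1$ with $\|\xi\|\le\sqrt\cE+1$. To obtain one, approximate the optimal $v$ in $L^2$ by a smooth function and solve for $u$ with the same initial value. Let $\chi(t)=\min\{1,t/\sqrt\ell,(\ell-t)/\sqrt\ell\}$. Then
\[
\tfrac{\mathrm d}{\mathrm dt}(\chi u)=J_\alpha\,\chi\xi+G\zeta-g,\qquad g=(1-\chi)G\zeta-\dot\chi u.
\]
Add to $\chi\xi$, on each unit interval, the solution just constructed for this $g$. The result is a deformation in $H_0^1$. Hence
\[
\sqrt{\cE^0}\le\sqrt\cE+1+\max_{i<\ell}\Gamma_i\,\Big(\|(1-\chi)G\zeta\|_{L^2}+C\ell^{-1/2}(\sqrt\cE+1)\Big).
\]
The maximum is $O(\ell^{1/8})$ in $L^8$, and the bracket is $O(\ell^{1/4})$ in every $L^q$. So $\|\sqrt{\cE^0}-\sqrt\cE\|_{L^2}=O(\ell^{3/8})=o(\sqrt\ell)$, and $\ell^{-1}\E_\pi\cE^0\to\zeta\tp\cI\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lan}]
Theorem~\ref{thm:clt} applies and gives the limit law of $\hat u$. Fix $\ell$ and $\epsilon$, and put $\delta=N^{-1/2}$ and $\bar T=\ell\lceil T/\ell\rceil$. Constants may depend on $\tau,\ell,\epsilon$, but not on $N$ or $T$.

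\emph{Step 1: replacing the change of $\alpha$ by a deformation.} For $s\in[0,1]$ let $\theta^s=(\alpha+s\delta\zeta,\ \beta+\omega/\sqrt T)$. Let $X^s$ solve \eqref{eq:state} with parameter $\theta^s$, using the same $X_0$ and $W$ for all $s$. Apply the map of Lemma~\ref{lem:pin} to $\theta^s$ and to each block of $X^s$ of length $\ell$, and concatenate the results into $(\xi^s,w^s)$ on $[0,\bar T]$. Define
\[
Y_n^s=X^s_{t_n}+(1-s)\delta\,\xi^s_{t_n}+\eta_n.
\]
Then $Y^1$ has law $\Prob^Y_{\theta_\tau}$. We claim that
\begin{equation}\label{eq:TV}
\big\|\mathrm{Law}(Y^1)-\mathrm{Law}(Y^0)\big\|_{\mathrm{TV}}\le C(N^{-1/2}+\Delta^{1/2}).
\end{equation}

Given $X_0$, the objects $X^s,\xi^s,w^s$ are Fr\'echet $C^1$ in $(s,W)$. For fixed $T$, their derivatives have moments of every order, uniformly in $s$, because $\exp\int_0^{\bar T}\lambda(X^s)$ does. By (M2) we may integrate by parts, and we may differentiate expectations in $s$.

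Consider the derivation $\mathfrak d=\partial_s+\delta D_{w^s}$. The process $\mathfrak dX^s$ starts from zero and solves
\[
\dot\Xi=\partial f_{\theta^s}(X^s)\Xi+\delta\,\Pi\tp G(X^s)\zeta+\delta Sw^s.
\]
So does $\delta\xi^s$, which is continuous because it vanishes at the ends of every block. Hence $\mathfrak dX^s=\delta\xi^s$. By the chain rule, $\mathfrak d\xi^s=\delta\check\xi^s$, where on each block $\check\xi^s$ is the derivative of $\xi(x,\theta')$ in the direction $(\xi^s,(\zeta,0))$. This is a tame function of that block alone. The terms of first order in $\delta$ cancel, leaving
\[
\mathfrak dY_n^s=(1-s)\delta^2\,\check\xi^s_{t_n}.
\]
Let $\Phi$ be a bounded $C^1$ function with bounded gradient. Write $\partial_s=\mathfrak d-\delta D_{w^s}$. Gaussian integration by parts in $\eta$ for the first term, and (M1) for the second, give
\begin{equation}\label{eq:score}
\frac{\mathrm d}{\mathrm ds}\E\Phi(Y^s)=\E\Big[\Phi(Y^s)\Big((1-s)\delta^2\sum_n(\check\xi_{t_n}^s)\tp R^{-1}\eta_n-\delta\Sk(w^s)\Big)\Big].
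\end{equation}
The sum over $n$ has $L^2$ norm $O(\sqrt N)$.

For $\Sk(w^s)$ we use the isometry in (M1). The value $w^s_t$ depends on $W$ only up to the end of the block containing $t$. Hence $D_{t'}w^s_t\,D_tw^s_{t'}=0$ when $t$ and $t'$ lie in different blocks. The contribution of a single block is at most the squared Hilbert--Schmidt norm of the derivative of $w^s$ on that block with respect to the increments of $W$ in the same block. This is tame, by Lemma~\ref{lem:pin} and (M2). Therefore $\E\Sk(w^s)^2\le CT$. The right side of \eqref{eq:score} is thus bounded by $C\|\Phi\|_\infty(\delta^2\sqrt N+\delta\sqrt T)$. Integrating over $s$ proves \eqref{eq:TV}.

\emph{Step 2: the likelihood ratio of the deformed model.} The equations for $X^0$ and $X$ differ only in $\beta$, and neither explodes. By Girsanov's theorem and the Gaussian shift formula, the law of $(X^0,Y^0)$ has a density $\tilde\Lambda$ with respect to the law of $(X,Y)$ under $\theta$, given by
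\[
\log\tilde\Lambda=\frac1{\sqrt T}\int_0^{\bar T}(\sigma^{-1}H\omega)\tp\dd W-\frac1{2T}\int_0^{\bar T}|\sigma^{-1}H\omega|^2\dd t
+\delta\sum_n\xi_{t_n}\tp R^{-1}\eta_n-\frac{\delta^2}2\sum_n\xi_{t_n}\tp R^{-1}\xi_{t_n}.
\]
Here $\xi$ is computed blockwise from $(X,\theta^0)$. By Lemma~\ref{lem:pin}, computing it from $(X,\theta)$ instead changes it by $O_{L^q}(T^{-1/2})$ and changes $\log\tilde\Lambda$ by $o_\Prob(1)$. We make this replacement. By \eqref{eq:linbeta}, the first two terms equal $\omega\tp\cJ\sqrt T(\hat\beta-\beta)-\frac12\omega\tp\cJ\omega+o_\Prob(1)$.

Let $\xi^*=\xi_{\psi^*}$, with $\psi^*,a_T,b_T$ as in the proof of Lemma~\ref{lem:rel}. By \eqref{eq:galerkin} and \eqref{eq:linalpha},
\[
\zeta\tp\cI\sqrt N(\hat\alpha-\alpha)=\delta\sum_n(\xi^*_{t_n})\tp R^{-1}\eta_n+o_\Prob(1).
\]
Both $\xi$ and $\xi^*$ have increments $\tO(\Delta^{1/2})$ over one step, so we may replace Riemann sums of their products by integrals. The last term of $\log\tilde\Lambda$ then tends to $-\frac12v_{\ell,\epsilon}$. Since $\xi$ is a deformation, Proposition~\ref{prop:info}(i) gives $\langle\xi^*,\xi\rangle=Ta_T$. The variance of $\delta\sum_n(\xi_{t_n}-\xi^*_{t_n})\tp R^{-1}\eta_n$ given $\cX$ is therefore
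\[
T^{-1}\|\xi\|^2-2a_T+b_T+o_\Prob(1)\ \xrightarrow{\,\Prob\,}\ v_{\ell,\epsilon}-\zeta\tp\cI\zeta.
\]
By Lemma~\ref{lem:pin}, this limit can be made arbitrarily small.

\emph{Step 3: passing to the observations.} Let $\Lambda=\mathrm d\Prob^Y_{\theta_\tau}/\mathrm d\Prob^Y_\theta$ and $\Lambda^*=\exp(\tau\tp\bI\hat u-\frac12\tau\tp\bI\tau)$. Both are functions of $Y$. By Steps 1 and 2, we can let $(\ell,\epsilon)$ vary slowly enough along the sequence that
\[
\E\big|\Lambda-\E[\tilde\Lambda|Y]\big|\to0\qquad\text{and}\qquad\log\tilde\Lambda-\log\Lambda^*\xrightarrow{\,\Prob\,}0.
\]
This choice enters only the proof and not the estimator. The variables $\tilde\Lambda$ are nonnegative, have mean one, and converge in law to a lognormal variable of mean one. They are therefore uniformly integrable. For $c>0$, conditioning on $Y$ gives
\[
\limsup\E|\Lambda-\min(\Lambda^*,c)|\le\limsup\E|\tilde\Lambda-\min(\Lambda^*,c)|\le\limsup\E(\tilde\Lambda-c)^+,
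\]
and the right side tends to zero as $c\to\infty$. Since $\log\Lambda^*$ is tight, $\log\Lambda-\log\Lambda^*\to0$ in probability. This is \eqref{eq:lan}.

By Le Cam's third lemma, $\hat u$ tends in law to $\mathcal N(\tau,\bI^{-1})$ under $\theta_\tau$. This gives regularity and the limiting risk for bounded continuous losses. The remaining assertions are the convolution theorem and the local asymptotic minimax theorem for locally asymptotically normal experiments \cite[Theorems 3.11.2 and 3.11.5]{VW}.
\end{proof}

\end{document}
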